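# Limits of Valley Filling in the Ziv-Zakai Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Valley filling is the standard way to strengthen the Ziv-Zakai bound on the minimum mean squared error (MMSE). This letter studies how much it can achieve for a scalar parameter of finite variance, with any observation model and any number of hypotheses. It is shown that valley filling never makes a loose bound tight: the gap to the MMSE is at least 3/4 of the mean squared Wasserstein distance from the posterior to the symmetric unimodal laws. If the parameter takes $k\ge2$ values, the bound is at most $(2k-1)/(2k+2)$ times the MMSE, and this constant is attained for every $k$. If the posteriors have densities with at most $k\ge2$ modes, at least a fraction $1/(k+9)$ of the gap of the unfilled binary bound remains. The order $1/k$ is optimal, and for two modes the exact fraction is $1/2$.**

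## I. Introduction

Let $X$ be a real random variable with $\mathbb E[X^2]<\infty$, to be estimated from an arbitrary observation $\mathbf Y$. The best achievable quadratic risk is the minimum mean squared error (MMSE),

$$\mathrm{mmse}(X|\mathbf Y)=\mathbb E\big[(X-\mathbb E[X|\mathbf Y])^2\big]. \tag{1}$$

Closed forms for (1) are rare, so lower bounds are widely used. One family comes from the Cauchy-Schwarz inequality [1]. Another, due to Ziv and Zakai [2], [3], comes from hypothesis testing. Bellini and Tartara [4] strengthened the latter by *valley filling*. The bound was later extended to $M$ hypotheses [5], [6] and to priors without a probability density function (pdf) [7], [8]. Two definitions are needed to state it.

**Definition 1.** *The valley-filled version of $f:(0,\infty)\to\mathbb R$ is $\mathcal V\{f(h)\}=\sup_{h'\ge h}f(h')$.*

**Definition 2.** *For a finite measure $\mu$ on $\mathbb R$, an integer $M\ge2$ and $h>0$, the* overlap *is*

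$$A_M(\mu,h)=\frac1{M-1}\Big(M\|\mu\|-\Big\|\bigvee_{j=0}^{M-1}\mu(\cdot+jh)\Big\|\Big), \tag{2}$$

*where $\|\cdot\|$ is the total mass and $\bigvee$ is the smallest measure that dominates its arguments.*

Let $\mu_{\mathbf Y}$ be the posterior law of $X$. Then $\mathbb E[A_M(\mu_{\mathbf Y},h)]$ is the usual Ziv-Zakai integrand. For example, if $M=2$ and $X$ has a pdf, it equals $\int(f_X(x)+f_X(x+h))P_e(x,x+h)\,\mathrm dx$, where $P_e$ is the Bayes error probability for testing $x$ against $x+h$.

**Theorem 1.** (Ziv-Zakai bound [6], [8, Thm. 1].) *For every $M\ge2$, we have $\mathrm{mmse}(X|\mathbf Y)\ge\overline{\mathsf{LB}}_M\ge\mathsf{LB}_M$, where*

$$\overline{\mathsf{LB}}_M=\frac12\int_0^\infty\mathcal V\{\mathbb E[A_M(\mu_{\mathbf Y},h)]\}\,h\,\mathrm dh \tag{3}$$

*and $\mathsf{LB}_M$ is the same expression without $\mathcal V$.*

This letter asks how close (3) can come to the MMSE when the unfilled bound is loose.

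**Notation.** We write $x_+=\max\{x,0\}$, and $f(x^\pm)$ for one-sided limits. The quadratic Wasserstein distance is $W_2$. The set $\mathcal U$ of *symmetric unimodal* laws consists of the finite-variance laws of the form $\alpha\delta_c+g(|x-c|)\,\mathrm dx$, with $\alpha\in[0,1]$, $c\in\mathbb R$ and $g$ non-increasing. We set $W_2(\mu,\mathcal U)=\inf_{\nu\in\mathcal U}W_2(\mu,\nu)$.

### A. Bounds and Noise Models Under Consideration

Our inequalities hold at every noise level, and the extremal examples occur at high noise. Under natural assumptions on the noise, the high-noise limits of $\mathsf{LB}_M$ and $\overline{\mathsf{LB}}_M$ are their values when $\mathbf Y$ is independent of $X$ [9, Thm. 2], [8, Thm. 3]. We denote these values by $\mathbb V_M(X)$ and $\overline{\mathbb V}_M(X)$, and drop the subscript when $M=2$. If $X$ has a pdf, then [9]

$$\mathbb V(X)=\frac14\iint\min\{f_X(x),f_X(y)\}\,|x-y|\,\mathrm dx\,\mathrm dy. \tag{4}$$

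We also consider a larger bound. Lévy's concentration function [10] is $Q_\mu(h)=\sup_a\mu((a,a+h))$. Let

$$L(\mu)=\frac12\int_0^\infty\big(\|\mu\|-Q_\mu(h)\big)h\,\mathrm dh,\qquad \mathsf{LB}_{\rm out}=\mathbb E[L(\mu_{\mathbf Y})]. \tag{5}$$

The quantity $1-\mathbb E[Q_{\mu_{\mathbf Y}}(h)]$ is the infimum, over all estimators, of the outage probability $\mathbb P[|X-\hat X|\ge h/2]$. Hence $\mathsf{LB}_{\rm out}$, which appears in [11, Prop. 3], dominates every bound that integrates an estimator-independent lower bound on this probability. This includes (3) and the bounds of [12].

### B. Goals and Contributions

Dytso, Cardone and Zieder [9] studied the chain $\mathbb V(X)\le\overline{\mathbb V}(X)\le\mathsf{Var}(X)$. They gave examples for three of the four possible patterns of equality, and left open whether

$$\mathbb V(X)<\overline{\mathbb V}(X)=\mathsf{Var}(X) \tag{6}$$

can occur.

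The closest results are the following. Bell [6] showed that symmetric unimodal posteriors make the bound tight. Jeong, Dytso and Cardone [7, Cor. 1] proved the converse for continuous priors *without* valley filling, and posed the valley-filled case as an open problem. They also proved that $\overline{\mathbb V}_M(X)<\mathsf{Var}(X)$ for a discrete $X$ whose support is bounded away from its mean [8, Thm. 5]. That result does not quantify the loss.

In Section II-A, we settle the valley-filled case through a stability inequality, which shows that (6) is impossible. In Section II-B, we find the exact smallest loss for each alphabet size. In Section II-C, we find the order of the smallest loss for posteriors with $k$ modes. Section II-D gives the matching examples, which also show that (6) can be approached arbitrarily closely.

## II. Main Results

### A. Valley Filling Never Creates Tightness

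The first result is proved in Appendix B.

**Theorem 2.** *For every prior of finite variance, every observation model and every $M\ge2$,*

$$\mathrm{mmse}(X|\mathbf Y)-\overline{\mathsf{LB}}_M\ \ge\ \mathrm{mmse}(X|\mathbf Y)-\mathsf{LB}_{\rm out}\ \ge\ \frac34\,\mathbb E\big[W_2^2(\mu_{\mathbf Y},\mathcal U)\big]. \tag{7}$$

*Moreover, each of $\mathsf{LB}_M$, $\overline{\mathsf{LB}}_M$ and $\mathsf{LB}_{\rm out}$ equals the MMSE if and only if $\mu_{\mathbf Y}\in\mathcal U$ almost surely.*

Taking $\mathbf Y$ independent of $X$ rules out (6). Also, the only discrete laws in $\mathcal U$ are point masses, so (3) is loose for a discrete $X$ whenever the MMSE is positive. This removes the support condition from [8, Thm. 5], as anticipated in [8, Remark 3], and extends that result to all noise levels. We do not claim that the constant $3/4$ is optimal.

### B. Finite Alphabets

For discrete priors $\mathsf{LB}_M=0$ [8, Prop. 3], so the whole bound is due to valley filling. The next theorem, proved in Appendix C, gives the most that it can recover.

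**Theorem 3.** *Suppose that $X$ takes at most $k\ge2$ values. For every observation model and every $M\ge2$,*

$$\overline{\mathsf{LB}}_M\le\frac{2k-1}{2k+2}\,\mathrm{mmse}(X|\mathbf Y). \tag{8}$$

*If $X$ is not constant and $\mathbf Y$ is independent of $X$, equality holds exactly in the following cases:*

1. *$X$ is uniform on $k$ equally spaced points;*
2. *$k$ is odd, and the law of $X$ is a mixture of such a uniform law and a point mass at its midpoint.*

Thus, for alphabets of size 2, 4 and 8, the bound is at least 3.0, 1.5 and 0.79 dB below the MMSE. This holds for any constellation, probabilities, channel and number of hypotheses.

### C. Multimodal Posteriors

Call a pdf $f$ *$k$-modal* if, for every $t>0$, the set $\{f>t\}$ is a union of at most $k$ intervals. The following result is proved in Appendix D.

**Theorem 4.** *Let $\theta_k$ be the largest constant such that*

$$\mathrm{mmse}(X|\mathbf Y)-\overline{\mathsf{LB}}_M\ \ge\ \theta_k\big(\mathrm{mmse}(X|\mathbf Y)-\mathsf{LB}_2\big) \tag{9}$$

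*for all $M\ge2$ and all models in which $X$ has finite variance and the posterior almost surely has a $k$-modal pdf. Then $\theta_2=1/2$, and for $k\ge3$,*

$$\frac1{k+9}\le\theta_k\le\frac3{2(k+1)}. \tag{10}$$

The ratio of the two sides of (10) tends to $3/2$. The exact value of $\theta_k$ for $k\ge3$ remains open.

The three theorems do not cover the single-point Ziv-Zakai bound, which is not an integrated outage bound and can be tight for a binary prior [8, Example 2].

### D. Examples

**Example 1.** Let $k\ge2$ and $0<w<1$. Let $X$ be uniform on the union of $k$ intervals of length $w$ centered at $1,\dots,k$. Then (see Appendix E)

$$\mathsf{Var}(X)=\frac{k^2-1+w^2}{12},\quad \mathbb V(X)=\frac{w(k^2-1)+w^2}{12},\quad \overline{\mathbb V}(X)\ge\frac{(k-1)(2k-1)}{24}. \tag{11}$$

Letting $w\to0$ gives the upper bound $\theta_k\le3/(2(k+1))$ for every $k\ge2$.

Letting $w=1/k$ and $k\to\infty$ gives $\mathbb V/\mathsf{Var}\to0$ and $\overline{\mathbb V}/\mathsf{Var}\to1$. So valley filling can close almost all of the gap, but only with many modes. By Theorem 4, a pdf with $\mathbb V\le\mathsf{Var}/2$ and $\overline{\mathbb V}\ge(1-\varepsilon)\mathsf{Var}$ needs at least $1/(2\varepsilon)-9$ modes. For $0<\varepsilon<1$, (11) with $w=1/4$ shows that $\lceil2/\varepsilon\rceil$ modes suffice. $\square$

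**Example 2.** Let $X$ be uniform on $(-b,-a)\cup(a,b)$, with $0<a<b<3a$. The formulas of [9, Example 3] give

$$\frac{\mathsf{Var}(X)-\overline{\mathbb V}(X)}{\mathsf{Var}(X)-\mathbb V(X)}=\frac{(3a+b)^2}{16a(a+b)}\longrightarrow\frac12\qquad\text{as } b\downarrow a.$$

By Theorem 4, no model with bimodal posteriors improves on this limit. In particular, the Gaussian mixture of [9, Fig. 1] has bimodal posteriors in additive Gaussian noise, so at least half of its gap remains at every noise power. $\square$

## Appendix A: Two Auxiliary Lemmas

For $0<s<\|\mu\|$, let $D_\mu(s)$ be the infimum of the lengths of the intervals of mass at least $s$. This is Lévy's dispersion function [10]. If $h>D_\mu(s)$, then $Q_\mu(h)\ge s$. Hence $\|\mu\|-Q_\mu(h)$ is at most the Lebesgue measure of $\{s:D_\mu(s)\ge h\}$, and integration gives

$$L(\mu)\le\frac14\int_0^{\|\mu\|}D_\mu(s)^2\,\mathrm ds. \tag{12}$$

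**Lemma 1.** *We have $\overline{\mathsf{LB}}_M\le\mathsf{LB}_{\rm out}$. Suppose also that $\mu_{\mathbf Y}$ has a density $f_{\mathbf Y}$ with respect to Lebesgue or counting measure, and let $\nu_{\mathbf Y,t}$ be the restriction of that reference measure to $\{f_{\mathbf Y}>t\}$. Then*

$$\overline{\mathsf{LB}}_M\le\mathbb E\int_0^\infty L(\nu_{\mathbf Y,t})\,\mathrm dt. \tag{13}$$

*Proof.* The first step is the usual Ziv-Zakai argument [6]. Fix $a$ and partition $\mathbb R$ into

$$J_0=[a,\infty),\qquad J_j=[a-jh,\,a-(j-1)h)\ \ (0<j<M-1),\qquad J_{M-1}=(-\infty,\,a-(M-2)h).$$

Then

$$\Big\|\bigvee_j\mu(\cdot+jh)\Big\|\ge\sum_j\mu(J_j+jh)=\|\mu\|+(M-1)\,\mu([a,a+h)). \tag{14}$$

It follows that $A_M(\mu,h)\le\|\mu\|-Q_\mu(h)$. The right side is non-increasing in $h$, so the inequality survives averaging and valley filling. This proves the first claim.

The layer-cake identity $\max_jf(x+jh)=\int_0^\infty\max_j1\{f(x+jh)>t\}\,\mathrm dt$ gives

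$$A_M(\mu_{\mathbf Y},h)=\int_0^\infty A_M(\nu_{\mathbf Y,t},h)\,\mathrm dt\le\int_0^\infty\big(\|\nu_{\mathbf Y,t}\|-Q_{\nu_{\mathbf Y,t}}(h)\big)\,\mathrm dt. \tag{15}$$

The last expression is again non-increasing in $h$, and (13) follows. $\square$

Call $r:[0,T]\to[0,\infty)$ a *staircase* if it is non-decreasing and left-continuous, takes finitely many values, and satisfies $r(0)=0$.

**Lemma 2.** *(a) For every staircase $r$, there are a convex non-decreasing function $\hat r$ with $0\le\hat r\le r$ and a Lebesgue-measure-preserving map $\tau$ of $[0,T]$ such that $2t-\tau(t)\in[0,T]$ and*

$$r(2t-\tau(t))=2\hat r(t)-\hat r(\tau(t)). \tag{16}$$

*(b) If the staircases $l$ and $r$ have at most $n$ jumps in total, then*

$$\int_0^{2T}\min_{\substack{u,v\in[0,T]\\u+v=s}}\big(l(u)+r(v)\big)\,\mathrm ds\le2\Big(1-\frac1{n+2}\Big)\int_0^T(l+r). \tag{17}$$

*Proof.* (a) Let $0\le z_1<\dots<z_m<T$ be the jump points of $r$, and set $z_{m+1}=T$. Let $\hat r$ be the lower convex hull of $(0,0)$ and the points $(z_i,r(z_i))$, $1\le i\le m+1$. It vanishes on $[0,z_1]$, is non-decreasing, and agrees with $r$ at its vertices. Moreover,

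$$r(u)=r(z_{i+1})\ge\hat r(z_{i+1})\ge\hat r(u),\qquad u\in(z_i,z_{i+1}]. \tag{18}$$

Let $\alpha<\beta$ be consecutive vertices. Set $\tau(t)=2t-\alpha$ on the first half of $[\alpha,\beta]$ and $\tau(t)=2t-\beta$ on the second half. This is the doubling map of $[\alpha,\beta]$, which preserves Lebesgue measure. Since $2t-\tau(t)\in\{\alpha,\beta\}$ and $\hat r$ is affine on $[\alpha,\beta]$, (16) holds.

(b) We first show that $\int\hat r\le\frac m{m+1}\int r$. This is trivial if $m=0$. Otherwise, $\hat r$ is a non-negative combination of the functions $(u-z_j)_+$, $j\le m$. For such a function, the right-endpoint Riemann sum on the partition $(z_i)$ exceeds the integral by

$$\frac12\sum_{i=j}^m(z_{i+1}-z_i)^2\ge\frac{(T-z_j)^2}{2m}=\frac1m\int_0^T(u-z_j)_+\,\mathrm du.$$

By (18), $\int r$ is at least the corresponding Riemann sum of $\hat r$. Hence $\int r\ge(1+1/m)\int\hat r$.

Now take $s=2t$, $u=\tau(t)$ and $v=2t-\tau(t)$. By (16), the left side of (17) is at most

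$$2\int l+2\int\hat r\le2\int(l+r)-\frac2{m+1}\int r.$$

The same argument applies with $l$ and $r$ interchanged. If $l$ has $m'$ jumps, then

$$\max\Big\{\frac{\int r}{m+1},\frac{\int l}{m'+1}\Big\}\ge\frac{\int(l+r)}{m+m'+2},$$

which proves (17). $\square$

## Appendix B: Proof of Theorem 2

By Lemma 1, (7) follows once we show that every law $\mu$ of finite variance satisfies

$$\mathsf{Var}(\mu)-L(\mu)\ge\tfrac34W_2^2(\mu,\mathcal U). \tag{19}$$

*Finite support.* Center $\mu$ and write it as the law of $q(U)$, where $U$ is uniform on $(-1,1)$ and $q$ is a non-decreasing step function. Define

$$r(t)=\frac{q(t^-)-q((-t)^+)}2\quad(0<t\le1),\qquad c(t)=\frac{q(t)+q(-t)}2,$$

and $r(0)=0$. Then $r$ is a staircase and $\mathsf{Var}(\mu)=\int_0^1(r^2+c^2)$.

Let $u,v\in[0,1]$ with $u+v=2t>0$. The intervals $[q((-u)^+),q(v^-)]$ and $[q((-v)^+),q(u^-)]$ each have mass at least $t$. Their average length is at most $r(u)+r(v)$, so $D_\mu(t)\le r(u)+r(v)$.

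Take $\hat r$ and $\tau$ from Lemma 2(a), and put $\rho=r-\hat r\ge0$. The two choices $u=t$ and $u=\tau(t)$ give

$$D_\mu(t)\le2\hat r(t)+m(t),\qquad m(t)=\min\{2\rho(t),\rho(\tau(t))\}.$$

Therefore,

$$L(\mu)\overset{(a)}\le\int_0^1\Big(\hat r^2+\hat rm+\frac{m^2}4\Big)\overset{(b)}\le\int_0^1\Big(\hat r^2+2\hat r\rho+\frac{\rho^2}4\Big)=\int_0^1\Big(r^2-\frac34\rho^2\Big).$$

Here (a) is (12). In (b), we use $m\le2\rho$ in the middle term, and $m\le\rho\circ\tau$ together with measure preservation in the last term. Thus

$$\mathsf{Var}(\mu)-L(\mu)\ge\int_0^1\Big(c^2+\frac34\rho^2\Big).$$

Since $\hat r$ is convex and non-decreasing with $\hat r(0)=0$, the distribution function of $\hat r(|U|)$ is concave on $[0,\infty)$. Hence the law of $\operatorname{sgn}(U)\hat r(|U|)$ belongs to $\mathcal U$. The mean squared difference between this variable and $q(U)$ is $\int_0^1(c^2+\rho^2)$. This proves (19) for finite support.

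*General laws.* Let $Z\sim\mu$, and let $Z_n\sim\mu_n$ be finitely valued with $Z_n\to Z$ in $L^2$. For every $\varepsilon>0$,

$$Q_{\mu_n}(h)\le Q_\mu(h+2\varepsilon)+\mathbb P[|Z_n-Z|>\varepsilon].$$

So $\limsup_nQ_{\mu_n}(h)\le Q_\mu(h)$ at every continuity point of $Q_\mu$, and Fatou's lemma gives $L(\mu)\le\liminf_nL(\mu_n)$. The variance and $W_2(\cdot,\mathcal U)$ are continuous in $W_2$. Hence (19) passes to the limit.

*Equality.* The set $\mathcal U$ is closed in $W_2$, because symmetry about the mean and concavity of the distribution function of $|Z-\mathbb E[Z]|$ on $[0,\infty)$ pass to such limits. By (7), tightness of any of the three bounds therefore forces $\mu_{\mathbf Y}\in\mathcal U$ almost surely.

Conversely, let $\mu=\alpha\delta_0+g(|x|)\,\mathrm dx\in\mathcal U$, after centering. The atom contributes nothing to $A_M$. For the continuous part, (14) is an equality when $a=-h/2$, because on $J_j$ the point $x+jh$ is the closest to $0$ among the $M$ candidates. Hence $A_M(\mu,h)=\mu(|x|>h/2)$, and $\frac12\int_0^\infty A_M(\mu,h)h\,\mathrm dh=\mathsf{Var}(\mu)$. Averaging over $\mathbf Y$ shows that $\mathsf{LB}_M$, the smallest of the three bounds, is tight. $\square$

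## Appendix C: Proof of Theorem 3

The main step is a sharp inequality for the shortest spacings of a finite set.

**Lemma 3.** *Let $k\ge2$, let $x_1<\dots<x_k$ have average $\bar x$, and let $D_j=\min_i(x_{i+j}-x_i)$. Then*

$$(k+1)\sum_{j=1}^{k-1}D_j^2\le(4k-2)\sum_{i=1}^k(x_i-\bar x)^2, \tag{20}$$

*with equality if and only if the points are equally spaced.*

*Proof.* For points with unit spacing, both sides equal $(k+1)k(k-1)(2k-1)/6$. By scaling, equality holds for all equally spaced points. This settles $k=2$, so let $k\ge3$.

Put $n=(k-1)/2$, relabel the points by the indices $a\in\{-n,-n+1,\dots,n\}$, and assume that $\bar x=0$. With $y_a=(x_a-x_{-a})/2$, we have

$$2\sum_{a>0}y_a^2\le\sum_ax_a^2. \tag{21}$$

Set $e(0)=0$ and $e(a)=y_a^2/a$ for positive indices $a$. Extend $e$ to $[0,n]$ by linear interpolation.

Let $a,b\ge0$ be indices with $a+b=j\ge1$. Averaging $x_a-x_{-b}$ and $x_b-x_{-a}$ gives $D_j\le y_a+y_b$. By the Cauchy-Schwarz inequality, $D_j^2/j\le e(a)+e(b)$. Also, $D_{ij}\ge iD_j$ whenever $ij\le2n$. These facts give

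$$\begin{aligned}
&\text{(i)}&D_j^2/j&\le2e(j/2),&&1\le j\le2n,\\
&\text{(ii)}&D_j^2/j&\le e(j),&&1\le j\le n,\\
&\text{(iii)}&D_j^2/j&\le e(j-n)+e(n),&&n<j\le2n,\\
&\text{(iv)}&D_1^2&\le e(n)/n.
\end{aligned}$$

For (i), take $a=b=j/2$ if this is an index, and $a,b=(j\pm1)/2$ otherwise. For (iii), take $b=n$. Inequalities (ii) and (iv) follow from (i) through $D_j\le D_{2j}/2$ and $D_1\le D_{2n}/(2n)$.

Now write

$$(k+1)D_j^2=n(2j-1)\frac{D_j^2}j+(2j+n)\frac{D_j^2}j.$$

Apply (i) to the first term, and (ii) or (iii) to the second. The left side of (20) is then at most

$$2n\sum_{j=1}^{2n}(2j-1)e(j/2)+\sum_{1\le j\le n}(2j+n)e(j)+\sum_{n<j\le2n}(2j+n)\big(e(j-n)+e(n)\big). \tag{22}$$

If $k$ is even, we make one change: in the first term for $j=1$, we use (iv) in place of (i) on one quarter of the weight. This adds $e(n)/4-(n/2)e(1/2)$ to (22).

The resulting upper bound has the form $\sum_{a>0}w_ae(a)$, where the coefficients depend only on $k$. We claim that $w_a=(16n+4)a$ for every positive index $a$.

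- If $1\le a<n$, the three sums in (22) contribute $2n(8a-2)$, $2a+n$ and $2a+3n$. The total is $(16n+4)a$.
- If $k$ is even and $a=1/2$, they contribute $5n$, $1+n/2$ and $1+3n$. Subtracting $n/2$ leaves $8n+2$, as claimed.
- To find $w_n$, take $x_a=a$. Then $e(a)=a$, and (i)–(iv), (20) and (21) are all equalities. Hence $\sum_{a>0}w_aa=(16n+4)\sum_{a>0}a^2$, which forces $w_n=(16n+4)n$.

The upper bound is therefore $(16n+4)\sum_{a>0}y_a^2$. Since $8n+2=4k-2$, (21) gives (20).

Equality in (20) requires equality in (21), so $x_a=y_a$ for all $a$. It also requires equality in (i) for every $j$, since each has positive weight. The equality case of Cauchy-Schwarz then gives $y_a/a=y_{a+1}/(a+1)$ for consecutive positive indices. Hence the points are equally spaced. $\square$

We now prove Theorem 3. Let $c_k=(2k-1)/(2k+2)$, which is strictly increasing in $k$. Let $\nu$ be counting measure on a set $S$ of $m$ points, $1\le m\le k$. Then $D_\nu(s)=D_j$ for $s\in(j,j+1)$, with $D_0=0$. By (12) and Lemma 3, for every $c\in\mathbb R$,

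$$L(\nu)\le\frac14\sum_{j=1}^{m-1}D_j^2\le c_m\sum_{x\in S}(x-\bar x)^2\le c_k\sum_{x\in S}(x-c)^2. \tag{23}$$

Apply this to the superlevel sets $S_t$ of the posterior mass function, with $c=\mathbb E[X|\mathbf Y]$. The integral over $t$ of the last sum is the posterior variance, so (13) gives (8).

Suppose that $\mathbf Y$ is independent of $X$, that $X$ is not constant, and that (8) is an equality. Then (23) is an equality for almost every $t$ with $S_t\neq\emptyset$. Each such $S_t$ is therefore either $\{c\}$ or a set of $k$ equally spaced points centered at $c$. This gives the two cases in the theorem.

Conversely, let $X$ have mass $p$ at each of $1,\dots,k$, with any remaining mass at the midpoint. For $1\le j<k$, the $M$ shifts of $\{1,\dots,k\}$ by $0,j,\dots,(M-1)j$ cover $k+(M-1)j$ points. A single point has zero overlap, so the equality in (15) gives $A_M(P_X,j)=p(k-j)$. The valley-filled overlap is at least this value on $(j-1,j]$. Thus

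$$\overline{\mathbb V}_M(X)\ge\frac p4\sum_{j=1}^{k-1}(k-j)(2j-1)=\frac{pk(k-1)(2k-1)}{24}. \tag{24}$$

Since $\mathsf{Var}(X)=pk(k^2-1)/12$, the right side equals $c_k\mathsf{Var}(X)$. $\square$

## Appendix D: Proof of Theorem 4

The upper bounds on $\theta_k$ come from Example 1. For the lower bounds, set $\theta=1/2$ if $k=2$ and $\theta=1/(k+9)$ if $k\ge3$.

Let $\nu$ be Lebesgue measure on a union $S$ of at most $k$ bounded intervals, with centroid $\bar x$. We will show that

$$L(\nu)\le(1-\theta)\int_S(x-\bar x)^2\,\mathrm dx+\frac\theta4\iint_{S\times S}|x-y|\,\mathrm dx\,\mathrm dy. \tag{25}$$

This implies the theorem. Indeed, apply (25) to the superlevel sets of the posterior pdf and replace $\bar x$ by the posterior mean, which can only increase the right side. By (13) and (4),

$$\overline{\mathsf{LB}}_M\le(1-\theta)\,\mathrm{mmse}(X|\mathbf Y)+\theta\,\mathsf{LB}_2,$$

which is (9) with constant $\theta$.

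### A. Reduction to Two Inequalities

Both sides of (25) are translation invariant and homogeneous of degree three under dilation. We may thus assume that $S$ has measure $2$ and $\bar x=0$.

Parameterize $S$ increasingly by $q(u)=u+G(u)$, $u\in(-1,1)$. Here $G$ is a step function with $\int G=0$. It has at most $k-1$ jumps, located at points $u_i$, and their sizes $g_i>0$ are the lengths of the gaps of $S$. Put

$$B=\int_{-1}^1uG(u)\,\mathrm du=\frac12\sum_ig_i(1-u_i^2),\qquad C=\int_{-1}^1G(u)^2\,\mathrm du.$$

Then

$$\int_Sx^2\,\mathrm dx=\frac23+2B+C,\qquad\frac14\iint_{S\times S}|x-y|\,\mathrm dx\,\mathrm dy=\int_{-1}^1uq(u)\,\mathrm du=\frac23+B.$$

Define the *weight* of an open interval $(a,b)\subseteq(-1,1)$ as $G(b^-)-G(a^+)$, the sum of the jumps that it contains. Let $\Delta(s)$ be the smallest weight of such an interval of length $s$. Then $D_\nu(s)\le s+\Delta(s)$, and (12) gives

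$$L(\nu)\le\frac23+\frac12\int_0^2s\Delta(s)\,\mathrm ds+\frac14\int_0^2\Delta(s)^2\,\mathrm ds.$$

Hence (25) follows from the two inequalities

$$\frac14\int_0^2\Delta(s)^2\,\mathrm ds\le(1-\theta)C,\qquad\frac12\int_0^2s\Delta(s)\,\mathrm ds\le(2-\theta)B. \tag{26}$$

Both are trivial if $G$ has no jumps.

### B. Two Modes

Let $G$ have a single jump of size $g$, and put $\xi=|u_1|$. Then $\Delta(s)=g\,1\{s>1+\xi\}$, $B=g(1-\xi^2)/2$ and $C=g^2(1-\xi^2)/2$. The left sides of (26) are

$$\frac{g^2(1-\xi)}4\le\frac C2\qquad\text{and}\qquad\frac{g(1-\xi)(3+\xi)}4\le\frac{3B}2.$$

This proves the case $k=2$. From now on, $k\ge3$.

### C. The First Inequality in (26)

Define staircases on $[0,2]$ by $l(0)=r(0)=0$ and, for positive arguments,

$$l(u)=\big(-G((1-u)^+)\big)_+^2,\qquad r(v)=\big(G((v-1)^-)\big)_+^2.$$

Together they have one jump for each nonzero value of $G$, so at most $k$ jumps. Also, $\int_0^2(l+r)=C$.

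If $u+v=s+2$ with $s>0$, the interval $(1-u,v-1)$ has length $s$ and weight at most $\sqrt{l(u)}+\sqrt{r(v)}$. Hence $\Delta(s)^2\le2(l(u)+r(v))$. Lemma 2(b) with $T=2$ gives

$$\int_0^2\Delta(s)^2\,\mathrm ds\le4\Big(1-\frac1{k+2}\Big)C\le4(1-\theta)C.$$

### D. The Second Inequality in (26)

We combine two estimates. First, integrating the weight over all intervals $(a,b)\subseteq(-1,1)$ gives

$$\int_0^2(2-s)\Delta(s)\,\mathrm ds\le\sum_ig_i(1+u_i)(1-u_i)=2B. \tag{27}$$

Second, fix $z\in(0,1)$. For $u,v\in[0,1-z]$, the interval $(-z-u,z+v)$ has weight $\sum_{|u_i|<z}g_i+l(u)+r(v)$, where now

$$l(u)=\sum_ig_i1\{-z-u<u_i\le-z\},\qquad r(v)=\sum_ig_i1\{z\le u_i<z+v\}.$$

These staircases have at most $k-1$ jumps in total. Let $p=1/(k+3)$, so that $1-\frac1{k+1}\le\frac1{1+p}$. Lemma 2(b) with $T=1-z$ yields

$$\int_{2z}^2\Delta(s)\,\mathrm ds\le2\sum_ig_i\,\psi(|u_i|,z),\qquad\psi(\xi,z)=\begin{cases}1-z,&\xi<z,\\[2pt]\dfrac{1-\xi}{1+p},&\xi\ge z.\end{cases} \tag{28}$$

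For $\xi\ge p$, direct integration gives

$$4\int_p^1\psi(\xi,z)\,\mathrm dz=2(1-\xi)^2+\frac{4(1-\xi)(\xi-p)}{1+p}=\frac{2(1-p)}{1+p}(1-\xi^2). \tag{29}$$

For $\xi<p$, the left side of (29) equals $2(1-p)^2$, which is at most the last expression in (29).

Finally, for $0\le s\le2$,

$$(1-p)s=p(2-s)+(s-2p)\le p(2-s)+2\int_p^11\{s>2z\}\,\mathrm dz.$$

Multiply by $\Delta(s)$, integrate, and use (27)–(29). This gives

$$\frac12\int_0^2s\Delta(s)\,\mathrm ds\le\Big(\frac p{1-p}+\frac2{1+p}\Big)B=\Big(2-\frac k{(k+2)(k+4)}\Big)B.$$

Since $k(k+9)\ge(k+2)(k+4)$ for $k\ge3$, the right side is at most $(2-\theta)B$. This establishes (26) and Theorem 4. $\square$

## Appendix E: Computations for Example 1

The variable $X$ is the sum of a uniform variable on $\{1,\dots,k\}$ and an independent uniform variable on $(-w/2,w/2)$. This gives its variance.

Its pdf equals $1/(kw)$ on its support, and $\sum_{i,j=1}^k|i-j|=(k^3-k)/3$. By (4),

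$$\mathbb V(X)=\frac1{4kw}\Big(\frac{w^2(k^3-k)}3+\frac{kw^3}3\Big)=\frac{w(k^2-1)+w^2}{12}.$$

For integers $1\le j<k$, we have $A_2(P_X,j)=1-j/k$. The computation in (24) with $p=1/k$ gives the lower bound on $\overline{\mathbb V}(X)$ in (11). Consequently,

$$\frac{\mathsf{Var}(X)-\overline{\mathbb V}(X)}{\mathsf{Var}(X)-\mathbb V(X)}\le\frac{\frac32(k-1)+w^2}{(1-w)(k^2-1)}\longrightarrow\frac3{2(k+1)}\qquad\text{as } w\to0.$$
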